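\documentclass[12pt,runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\rel}[1]{\mathit{#1}\,}

\begin{document}
\mainmatter
\title{Homomorphism Preservation for Second-Order Horn and Extended Horn Logic on Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Homomorphism Preservation for Horn and Extended Horn Logic}
\institute{}
\maketitle

\begin{abstract}
We ask which of the Horn logics studied by Feng and Zhao satisfy a homomorphism preservation theorem on the class of all finite structures. We show that every DATALOG$^{*}$ formula closed under homomorphisms is equivalent to a positive DATALOG formula. Since DATALOG$^{*}$ admits arbitrary first-order formulas over the input in its rules, this generalizes both Rossman's theorem and the Feder--Vardi theorem for DATALOG. The statement fails for stratified programs, even when the only negated atom occurs in a final non-recursive rule. We then consider formulas closed under inverse homomorphisms. Such a formula of SO-EHORN, a logic that captures co-NP on ordered structures, is equivalent to the negation of a positive DATALOG formula. Such a formula with an arbitrary second-order prefix and a universal first-order part is equivalent to a monotone SNP formula. Both results remain true when the clauses contain first-order formulas over the input.
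\end{abstract}

\section{Introduction}

Descriptive complexity relates the syntax of a definition to the cost of evaluating it. Gr\"adel \cite{gr} showed that SO-HORN captures PTIME on ordered structures. Feng and Zhao \cite{fz13} showed that SO-EHORN, which imposes the Horn condition only on the existentially quantified relations, captures co-NP there. In \cite{fz} they compared several such logics on all finite structures. One of them is SO-HORN$^{*}$, whose clauses may contain first-order formulas over the input. Its negation is DATALOG$^{*}$. They also considered stratified logics SO-HORN$_{s}$ and two revised logics, SO-HORN$^{r}\equiv$ FO(LFP) and SO-EHORN$^{r}\equiv\Pi^1_1$.

Below the negations of all these logics lies positive DATALOG, whose formulas are closed under homomorphisms. We ask for which of the logics this closure property characterizes positive DATALOG. The two ends of the scale are known. Feder and Vardi \cite{fv03} proved that negated input atoms and inequalities can be removed from a DATALOG formula closed under homomorphisms, which settles SO-HORN. They proved the corresponding result for SNP as well. Dawar and Kreutzer \cite{dk} gave a counterexample in FO(LFP), and Rudolph and Thomazo \cite{rt} gave a PTIME query closed under homomorphisms that is not even definable in order-invariant positive DATALOG. For first-order logic, Rossman \cite{ro08,ro25} proved that closure under homomorphisms on finite structures implies existential positive definability. Preservation theorems for full second-order logic can be found in \cite{bfkr,gpr}. To our knowledge, the question has not been considered for DATALOG$^{*}$ or SO-EHORN.

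We show that on all finite structures the answer is positive for both, and also for the logic SO-EHORN$^{*}$ that combines their features. The result for DATALOG$^{*}$ cannot be obtained by applying Rossman's theorem to the rule bodies, because only the program as a whole is assumed to be closed under homomorphisms. Instead we remove the quantifier blocks in the bodies one at a time, by interpreting in each structure a homomorphically equivalent one. This argument does not use Rossman's theorem and gives a short proof of it. The result is close to optimal: it fails if a positive program may be followed by non-recursive rules containing a single negated atom.

The method also works without the Horn condition. Second-order formulas with a universal first-order part define problems hard for every level of the polynomial hierarchy, since they can evaluate quantified 3-CNF formulas with a fixed number of alternations. We show that those closed under inverse homomorphisms collapse to monotone SNP, again with first-order formulas over the input allowed in the clauses.

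Section 2 fixes the notation. Section 3 proves the preservation theorem for DATALOG$^{*}$ and gives the stratified counterexample. Section 4 removes universal second-order quantifiers and proves the main theorem. Section 5 concludes.

\section{Preliminaries}

A vocabulary is a finite set of relation symbols of positive arity and constant symbols. Structures $\cA,\cB,\dots$ have finite non-empty domains $A,B,\dots$, unless we say otherwise. Equivalence and closure properties refer to all finite structures. A \emph{fact} of $\cA$ is an expression $E\bar a$ with $\bar a\in E^{\cA}$. A \emph{homomorphism} is a map that preserves facts and constants, and $\cA\to\cB$ means that there is one from $\cA$ to $\cB$. Two structures are \emph{homomorphically equivalent} if each maps to the other.

A sentence $\Phi$ is \emph{closed under homomorphisms} if $\cA\models\Phi$ and $\cA\to\cB$ imply $\cB\models\Phi$. It is \emph{closed under inverse homomorphisms} if $\neg\Phi$ is closed under homomorphisms. In either case it does not distinguish homomorphically equivalent structures. Free first-order variables are treated as constants.

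\begin{definition}
A formula of SO-UNIV$^{*}$ over $\sigma$ has the form
\begin{equation}\label{eq:form}
Q_1X_1\cdots Q_mX_m\forall\bar x\,(C_1\wedge\cdots\wedge C_n),
\end{equation}
where $Q_i\in\{\forall,\exists\}$ and each clause $C_j$ has the form $\gamma\rightarrow L_1\vee\cdots\vee L_l$ with $l\geq0$. Here the $L$'s are literals $X_i\bar y$ or $\neg X_i\bar y$, and the \emph{condition} $\gamma$ is a first-order $\sigma$-formula, in which equality may occur but $X_1,\dots,X_m$ may not. A literal of $X_i$ is existential or universal according to $Q_i$. The formula belongs to
\begin{itemize}
\item SO-HORN$^{*}$ if every clause has at most one positive literal,
\item SO-EHORN$^{*}$ if every clause has at most one positive existential literal,
\item SNP$^{*}$ if it is \emph{existential}, that is, every $Q_i$ is $\exists$.
\end{itemize}
We drop the star when the conditions are quantifier-free. The formula is \emph{monotone} if it is existential and every condition is a conjunction of atoms, equalities included.
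\end{definition}

Up to rewriting clauses, SO-HORN, SO-HORN$^{*}$ and SO-EHORN are the logics of \cite{fz}. Monotone formulas are closed under inverse homomorphisms, since the witnessing relations can be pulled back. We allow existentially quantified symbols to be zero-ary. This is harmless, because such a symbol can be replaced by a unary symbol $Z$ with the clause $Zx\rightarrow Zy$.

As in \cite{fz}, a DATALOG program may contain inequalities and negated extensional atoms. A \emph{positive} program contains neither. A DATALOG$^{*}$ program may contain arbitrary first-order formulas over the extensional symbols in its bodies. If the clauses of an existential SO-HORN$^{*}$ sentence are read as rules, the sentence is false in $\cA$ exactly when $\bot$ is derivable in $\cA$. In this way existential SO-HORN$^{*}$ is the negation of DATALOG$^{*}$, and monotone SO-HORN is the negation of positive DATALOG; see the translations in \cite[Proposition 4]{fz}. The logic SO-HORN$_2$ is defined like SO-HORN, but admits SO-HORN formulas over $\sigma$ and their negations in the conditions.

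A \emph{pp-formula} is an existentially quantified conjunction of atoms, equalities included. Such formulas are preserved by homomorphisms. A formula has \emph{level $0$} if it is a Boolean combination of pp-formulas. It has \emph{level $d+1$} if it is a Boolean combination of formulas $\exists\bar y\,\psi$, where $\psi$ has level $d$ and $\bar y$ may be empty. Every first-order formula is equivalent to one of some level.

\begin{remark}\label{rem:const}
It suffices to prove our preservation results for sentences without constants. Suppose that $\Phi$ has the form \eqref{eq:form}, has constants $\bar{\mathbf c}$, and is closed under inverse homomorphisms. For a new symbol $U$, the sentence $\Phi'=\forall\bar v\,(U\bar v\rightarrow\Phi(\bar v))$, in which $\bar v$ replaces $\bar{\mathbf c}$, is also closed under inverse homomorphisms. It can be put in the form \eqref{eq:form} by giving every $X_i$ the extra arguments $\bar v$ and adding $U\bar v$ to every condition, as in \cite[Lemma 1]{fz}. This changes neither the quantifiers $Q_i$ nor the signs of the literals. From a monotone equivalent of $\Phi'$ we obtain one of $\Phi$ by replacing $U\bar y$ with $\bar y=\bar{\mathbf c}$. Accordingly, $\sigma$ is relational from now on, except in Proposition \ref{prop:counter} and Example \ref{ex:paths}.
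\end{remark}

\section{Homomorphism preservation for Horn logic}

\begin{example}
Consider the following DATALOG$^{*}$ program.
\[
\begin{array}{rclcrcl}
Q&\leftarrow&\forall u\exists v\,Euv&\qquad&Rxy&\leftarrow&Exy,\ \exists u\forall v\,\neg Euv\\
Q&\leftarrow&Rxx&&Rxy&\leftarrow&Rxz,\ Rzy
\end{array}
\]
On a finite digraph it derives $Q$ iff there is a directed cycle. So it is closed under homomorphisms, although neither of the two quantified formulas in it is. Finiteness matters: the program accepts an infinite directed path and rejects that path together with an isolated vertex.
\end{example}

We first reduce all conditions to level $0$. For this we attach fresh witnesses for small pp-formulas to a structure. Enlarging a structure in this way is an idea of Rossman \cite{ro08}. We use the enlargement as an interpretation that removes one block of quantifiers at every tuple, including tuples of new elements.

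\begin{definition}
Fix $t\geq1$. A \emph{gadget} $J$ is a $\sigma$-structure on $\{1,\dots,n\}$, $n\leq t$, together with a number $p$, $0\leq p<n$. The elements $1,\dots,p$ are its \emph{ports} and the others are \emph{inner}. Every fact of $J$ must contain an inner element. Let
\[
\delta_J(x_1,\dots,x_p)=\exists x_{p+1}\cdots\exists x_n\bigwedge\{Ex_{u_1}\cdots x_{u_k}\mid Eu_1\cdots u_k\text{ is a fact of }J\}.
\]
Let $(\cA,D)$ be an expansion of $\cA$ by a relation $D_J\subseteq A^p$ for each gadget $J$. A \emph{copy} is a triple $\kappa=(J,i,\bar a)$ with $1\leq i\leq t+1$ and $\bar a\in D_J$. Its inner elements are new elements $(\kappa,u)$, one for each inner element $u$ of $J$. Let $\iota_\kappa$ send each port $j$ to $a_j$ and each inner $u$ to $(\kappa,u)$. The $\sigma$-structure $G(\cA,D)$ is obtained from $\cA$ by adding, for every copy $\kappa$, its inner elements and the images under $\iota_\kappa$ of the facts of its gadget.

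The \emph{support} of $a\in A$ is $\{a\}$, and the support of $((J,i,\bar a),u)$ is the set of entries of $\bar a$. The support of a tuple is the union of the supports of its entries. We call $(\cA,D)$ \emph{closed} if $G(\cA,D)\models\delta_J(\bar a)$ implies $\bar a\in D_J$, for all $J$ and all tuples $\bar a$ in $A$.
\end{definition}

In the \emph{standard} expansion of $\cA$, each $D_J$ is the relation defined by $\delta_J$ in $\cA$. We then write $G(\cA)$ for $G(\cA,D)$. Sending the inner elements of each copy to witnesses in $\cA$ gives a homomorphism $G(\cA)\to\cA$ that fixes $A$. Hence the standard expansion is closed, and $G(\cA)$ is homomorphically equivalent to $\cA$.

\begin{lemma}\label{lem:witness}
Let $\alpha$ be a conjunction of atoms, let $\pi_1,\dots,\pi_q$ be pp-formulas $(q\geq0)$, and let
\begin{equation}\label{eq:theta}
\theta(\bar x)=\exists\bar y\,\beta(\bar x,\bar y),\qquad\beta=\alpha\wedge\neg\pi_1\wedge\cdots\wedge\neg\pi_q,
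\end{equation}
where $\bar x\bar y$ has length at most $t$. If $(\cA,D)$ is closed and $G(\cA,D)\models\theta(\bar b)$, then there is a witness for $\bar y$ whose support is contained in the support of $\bar b$.
\end{lemma}
\begin{proof}
Write $G=G(\cA,D)$ and let $S$ be the support of $\bar b$. Call a copy \emph{occupied} if one of its inner elements occurs in $\bar b$. At most $t$ copies are occupied. Choose $\bar c$ with $G\models\beta(\bar b,\bar c)$, and split the set $W$ of entries of $\bar b\bar c$ into three parts:
\begin{itemize}
\item $W_0=W\cap S$,
\item $W_1$, the members of $W$ that are inner elements of occupied copies,
\item $W_2$, the rest.
\end{itemize}
All entries of $\bar b$ lie in $W_0\cup W_1$, and the members of this set have their supports in $S$. So we may assume $W_2\neq\emptyset$. A fact that contains an inner element of an occupied copy consists of inner elements of that copy and elements of $S$. Therefore no fact meets both $W_1$ and $W_2$.

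Take the set $W_0\cup W_2$ with those facts of $G$ that lie inside it and meet $W_2$. After numbering its elements, this is a gadget $J$ whose ports form a tuple $\bar a$ enumerating $W_0$. We have $G\models\delta_J(\bar a)$, so $\bar a\in D_J$ by closedness. Choose $i$ such that $\kappa=(J,i,\bar a)$ is not occupied. Let $f:W\to G$ fix $W_0\cup W_1$ and send $w\in W_2$ to $(\kappa,w)$. The support of $f(\bar c)$ is contained in $S$. A fact inside $W$ either avoids $W_2$ or is a fact of $J$, and in both cases $f$ preserves it. Hence $G\models\alpha(\bar b,f(\bar c))$.

Let $e:G\to G$ send $(\kappa,w)$ to $w$ for $w\in W_2$, and fix all other elements. Every fact containing an inner element of $\kappa$ is the image under $\iota_\kappa$ of a fact of $J$, and $e$ sends it back to that fact, which holds in $G$. So $e$ is a homomorphism. Since $\kappa$ is not occupied, $e(\bar b)=\bar b$ and $e(f(\bar c))=\bar c$. Thus $\pi_j(\bar b,f(\bar c))$ would imply $\pi_j(\bar b,\bar c)$, which is false. It follows that $G\models\beta(\bar b,f(\bar c))$.\qed
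\end{proof}

Next we describe $G(\cA,D)$ inside $(\cA,D)$. A \emph{shape} is either $0$ or a triple $s=(J,i,u)$, where $1\leq i\leq t+1$ and $u$ is an inner element of $J$. Put $0(a)=a$ and $s(\bar a)=((J,i,\bar a),u)$. Let $D_0x$ stand for $x=x$, and $D_s$ for $D_J$. There are finitely many shapes, and every element of $G(\cA,D)$ is $s(\bar a)$ for a unique shape $s$ and a unique $\bar a\in D_s$.

Given a first-order formula $\phi(x_1,\dots,x_k)$ and shapes $\bar s=s_1,\dots,s_k$, we define $\phi^{\bar s}(\bar x_1,\dots,\bar x_k)$ such that, whenever $\bar a_j\in D_{s_j}$ for all $j$,
\begin{equation}\label{eq:trans}
G(\cA,D)\models\phi(s_1(\bar a_1),\dots,s_k(\bar a_k))\quad\text{iff}\quad(\cA,D)\models\phi^{\bar s}(\bar a_1,\dots,\bar a_k).
\end{equation}
\begin{itemize}
\item The equality $x_1=x_2$ becomes $\bar x_1=\bar x_2$ if $s_1=s_2$, and $\bot$ otherwise.
\item The atom $Ex_1\cdots x_k$ is unchanged if all shapes are $0$. Otherwise pick $j$ with $s_j=(J,i,u)$ and let $\kappa=(J,i,\bar x_j)$. The atom holds iff, for some fact $Eu_1\cdots u_k$ of $J$, every $x_l$ equals $\iota_\kappa(u_l)$. By the previous case, this is a disjunction of conjunctions of equalities.
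\item The translation commutes with the connectives, and
\begin{equation}\label{eq:exists}
(\exists y_1\cdots\exists y_l\,\psi)^{\bar s}=\bigvee_{s'_1,\dots,s'_l}\exists\bar y_1\cdots\exists\bar y_l\Big(\bigwedge_{j=1}^{l}D_{s'_j}\bar y_j\wedge\psi^{\bar s\bar s'}\Big).
\end{equation}
\end{itemize}
In particular, the translation of a pp-formula can be written as a disjunction of pp-formulas.

For $\theta$ as in \eqref{eq:theta}, the \emph{short translation} is obtained from \eqref{eq:exists} by replacing the quantifiers $\exists\bar y_1\cdots\exists\bar y_l$ with the finite disjunction over all substitutions of variables from $\bar x_1,\dots,\bar x_k$ for the variables in $\bar y_1,\dots,\bar y_l$. By Lemma \ref{lem:witness}, the short translation still satisfies \eqref{eq:trans} on closed expansions. It is quantifier-free if $q=0$.

Finally let $\Phi$ be an SNP$^{*}$ sentence. Replace each quantified $k$-ary symbol $X$ by symbols $X^{\bar s}$, one for each $k$-tuple of shapes, where $X^{\bar s}\bar a_1\cdots\bar a_k$ stands for $Xs_1(\bar a_1)\cdots s_k(\bar a_k)$. Replace each clause $\gamma\rightarrow L_1\vee\cdots\vee L_l$ by the clauses
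\[
\bigwedge_jD_{s_j}\bar x_j\wedge\gamma^{\bar s}\rightarrow L_1^{\bar s}\vee\cdots\vee L_l^{\bar s},
\]
one for each assignment $\bar s$ of shapes to $\bar x$. Here $L^{\bar s}$ is the literal that stands for $L$ under this assignment. Call the resulting sentence $\Phi^G$. Its clauses are Horn if those of $\Phi$ are, and
\begin{equation}\label{eq:so}
G(\cA,D)\models\Phi\quad\text{iff}\quad(\cA,D)\models\Phi^G.
\end{equation}

\begin{proposition}\label{prop:level}
Let $\Phi$ be an SNP$^{*}$ sentence that does not distinguish homomorphically equivalent structures. Then $\Phi$ is equivalent to an SNP$^{*}$ sentence whose conditions have level $0$. If $\Phi$ is in SO-HORN$^{*}$, so is the new sentence.
\end{proposition}
\begin{proof}
It suffices to pass from conditions of level $d+1$ to conditions of level $d$. A formula of level $1$ is equivalent to a Boolean combination of formulas of the form \eqref{eq:theta}: use disjunctive normal form and pull out the quantifiers of the unnegated pp-formulas. So we may assume that the conditions are built from Boolean combinations of finitely many such formulas $\theta$ by $d$ further rounds of quantification and Boolean combination. Choose $t$ so that Lemma \ref{lem:witness} applies to every one of these $\theta$.

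Form $\Phi^G$, using the short translation for each $\theta$, and replace every $D_J$ by $\delta_J$. Each translated $\theta$ now has level $0$. By \eqref{eq:exists}, each of the remaining $d$ rounds adds one level, so the new conditions have level $d$. Since the standard expansion is closed, the new sentence holds in $\cA$ iff $G(\cA)\models\Phi$. Since $G(\cA)$ and $\cA$ are homomorphically equivalent, this is the case iff $\cA\models\Phi$.\qed
\end{proof}

It remains to remove negated pp-formulas. Feder and Vardi \cite{fv03} treated negated atoms and inequalities. We use the familiar unravelling of a derivation into a tree, with a notion of type that survives gluing.

Fix $r\geq1$. The \emph{type} $\tp(\cA,\bar a)$ is the set of pp-formulas $\pi(\bar x)$ with at most $r$ quantified variables such that $\cA\models\pi(\bar a)$. For each length of $\bar x$ there are finitely many such formulas, up to renaming and repeated atoms, so we can identify a type $\tau$ with a single pp-formula. Let $(\cC_\tau,\bar c)$ be its canonical structure. Its elements are the variables modulo the stated equalities, its facts are the stated atoms, and $\bar c$ corresponds to $\bar x$. Then
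\[
\cB\models\tau(\bar b)\quad\text{iff}\quad(\cC_\tau,\bar c)\to(\cB,\bar b).
\]
Moreover $\tp(\cC_\tau,\bar c)=\tau$, because $(\cC_\tau,\bar c)$ satisfies $\tau$ and maps to a tuple whose type is exactly $\tau$. If $\bar y$ is a tuple of variables from $\bar x$, then $\tau$ determines the type of the corresponding subtuple, which we denote by $\tau|\bar y$.

\begin{lemma}\label{lem:glue}
Suppose $\tp(\cA,\bar a)=\tp(\cB,\bar b)$. Let $\cC$ be obtained from the disjoint union of $\cA$ and $\cB$ by identifying $\bar a$ with $\bar b$. Then every tuple of $\cA$, and every tuple of $\cB$, keeps its type in $\cC$.
\end{lemma}
\begin{proof}
The tuples $\bar a$ and $\bar b$ satisfy the same atoms and equalities, so $\cA$ and $\cB$ are substructures of $\cC$. By symmetry it suffices to consider a tuple $\bar d$ of $\cA$. Clearly $\tp(\cA,\bar d)\subseteq\tp(\cC,\bar d)$. Let $\pi\in\tp(\cC,\bar d)$, choose witnesses for its quantified variables, and let $V$ be the set of witnesses outside $A$. Then $|V|\leq r$. Every fact inside $A\cup V$ that meets $V$ is a fact of $\cB$ on $V$ and $\bar b$. The conjunction of these facts, with $V$ existentially quantified, belongs to $\tp(\cB,\bar b)=\tp(\cA,\bar a)$. Hence the identity on $A$ extends to a map $A\cup V\to A$ that preserves facts, and $\cA\models\pi(\bar d)$.\qed
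\end{proof}

\begin{proposition}\label{prop:horn}
Let $\Phi$ be an existential SO-HORN$^{*}$ sentence with conditions of level $0$. If $\Phi$ is closed under inverse homomorphisms, then it is equivalent to a monotone SO-HORN sentence.
\end{proposition}
\begin{proof}
Choose $r$ so large that the type of $\bar x$ determines the truth value of every condition. For each quantified symbol $R$ and each type $\tau$ of tuples of its arity, introduce a symbol $R^\tau$. Consider a clause
\[
\gamma(\bar x)\wedge R_1\bar y_1\wedge\cdots\wedge R_l\bar y_l\rightarrow R_0\bar y_0
\]
of $\Phi$. For every type $\tau$ of $\bar x$ that makes $\gamma$ true, form the clause
\begin{equation}\label{eq:typed}
\tau(\bar x)\wedge R_1^{\tau|\bar y_1}\bar y_1\wedge\cdots\wedge R_l^{\tau|\bar y_l}\bar y_l\rightarrow R_0^{\tau|\bar y_0}\bar y_0.
\end{equation}
Clauses with head $\bot$ are treated in the same way and keep their head. The existential quantifiers of $\tau$ can be moved to the front, where they become universal. So the new clauses form a monotone SO-HORN sentence $\Phi^+$.

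A derivation from $\Phi$ becomes a derivation from $\Phi^+$ when each atom is marked with the actual type of its tuple. Thus $\neg\Phi$ implies $\neg\Phi^+$. For the converse, we prove the following by induction on derivations from $\Phi^+$ in a structure $\cB$.
\begin{itemize}
\item If $R^\rho\bar d$ is derivable, then there is $(\cT,\bar e)\to(\cB,\bar d)$ such that $\tp(\cT,\bar e)=\rho$ and $R\bar e$ is derivable from $\Phi$ in $\cT$.
\item If $\bot$ is derivable, then there is $\cT\to\cB$ such that $\bot$ is derivable from $\Phi$ in $\cT$.
\end{itemize}
Suppose the last step applies \eqref{eq:typed} at $\bar x=\bar b$. Then $(\cC_\tau,\bar c)\to(\cB,\bar b)$. Let $\bar b_j$ and $\bar c_j$ be the subtuples corresponding to $\bar y_j$. For $1\leq j\leq l$, the induction hypothesis gives $(\cT_j,\bar e_j)\to(\cB,\bar b_j)$ such that $R_j\bar e_j$ is derivable in $\cT_j$ and
\[
\tp(\cT_j,\bar e_j)=\tau|\bar y_j=\tp(\cC_\tau,\bar c_j).
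\]
Starting with $\cC_\tau$, glue on $\cT_1,\dots,\cT_l$ one at a time, identifying $\bar e_j$ with $\bar c_j$. By Lemma \ref{lem:glue}, no step changes the type of an existing tuple, so the lemma applies again at the next step. Call the result $\cT$.

The homomorphisms into $\cB$ agree on the identified elements, so $(\cT,\bar c)\to(\cB,\bar b)$. Since types determine conditions, each derivation in $\cT_j$ remains valid in $\cT$, and $\cT\models\gamma(\bar c)$. The original clause now derives $\bot$, or else $R_0\bar c_0$ with $\tp(\cT,\bar c_0)=\tau|\bar y_0$. This completes the induction.

If $\cB\models\neg\Phi^+$, we obtain $\cT\to\cB$ with $\cT\models\neg\Phi$. Since $\neg\Phi$ is closed under homomorphisms, $\cB\models\neg\Phi$.\qed
\end{proof}

Propositions \ref{prop:level} and \ref{prop:horn}, together with Remark \ref{rem:const}, give our first theorem.

\begin{theorem}\label{thm:datalog}
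On all finite structures, a DATALOG$^{*}$ formula is closed under homomorphisms iff it is equivalent to a positive DATALOG formula.
\end{theorem}

\begin{remark}
The proof contains a proof of Rossman's theorem. Let $\phi$ be a first-order sentence closed under homomorphisms. The argument of Proposition \ref{prop:level}, applied to $\phi$ itself, gives an equivalent sentence of level $0$. For large $r$, the truth of $\phi$ therefore depends only on the type $\tau$ of the empty tuple. If $\tau$ makes $\phi$ true, then $\cC_\tau\models\phi$, and $\cC_\tau$ maps to every model of $\tau$. So $\phi$ is equivalent to the disjunction of these types.
\end{remark}

Theorem \ref{thm:datalog} allows any amount of negation before the recursion. We now show that a single negation after it is too much. The use of perfect matching and monotone circuits follows \cite{acy,rt}. To get by with one negated atom we add Berkowitz's method for slice functions \cite{be}.

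\begin{proposition}\label{prop:counter}
There is a class $K$ that is closed under homomorphisms and is not definable in positive DATALOG, but is defined by a positive program followed by two non-recursive rules containing one negated atom in all. The complement of $K$ is definable in SO-HORN$_2$.
\end{proposition}
\begin{proof}
The vocabulary consists of binary symbols $S,E$ and constants $\mathbf c,\mathbf d$. Let $V_i$ be the set of endpoints of $S$-walks of length $i$ from $\mathbf c$. Call $\cA$ \emph{degenerate} if $V_i\cap V_j\neq\emptyset$ for some $i\neq j$. Call it \emph{layered} if it is not degenerate and $\mathbf d\in V_n$ for some $n$. In the layered case put
\[
H_{\cA}=\{(i,j)\in\{0,\dots,n\}^2\mid E\cap(V_i\times V_j)\neq\emptyset\}.
\]
Let $K$ consist of the degenerate structures and of the layered structures for which $H_{\cA}$ has a perfect matching, that is, contains the graph of a permutation of $\{0,\dots,n\}$. A homomorphism maps each $V_i$ into the corresponding set of its target, so $K$ is closed under homomorphisms.

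Suppose that a positive program defines $K$. Let $S$ be the successor relation on $\{0,\dots,n\}$, let $\mathbf c=0$ and $\mathbf d=n$, and regard the atoms $Eij$ as inputs. Instantiating the rules and unfolding the polynomially many stages gives monotone circuits of polynomial size for bipartite perfect matching. This contradicts Razborov's lower bound $n^{\Omega(\log n)}$ \cite{ra}.

To define $K$, first work on the ordered structure $(\{0,\dots,n\},<,succ,\mathbf{min},\mathbf{max},H)$. By \cite{gr}, some DATALOG program $\Pi$ decides whether $H$ has a perfect matching. The complements of $=$, $<$ and $succ$ have positive definitions, so we may assume that only $H$ is negated in $\Pi$. Let the pairs $\bar k$, in lexicographic order, represent the numbers $k=1,\dots,(n+1)^2$. A positive program can follow a lexicographically increasing sequence of pairs of $H$ while advancing a counter, and can require these pairs to differ from a given pair. Hence the following relations are definable by positive programs:
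\[
\rel{Ge}\bar k:\ |H|\geq k,\qquad\rel{Gt}\bar k:\ |H|>k,\qquad\rel{Out}\bar kxy:\ |H\setminus\{(x,y)\}|\geq k.
\]
If $|H|=k$, then $\rel{Out}\bar kxy$ is equivalent to $\neg Hxy$. Give every intensional symbol of $\Pi$ the extra arguments $\bar k$, replace $\neg Hxy$ by $\rel{Out}\bar kxy$, and call the new goal $\rel{Acc}\bar k$. Altogether we obtain a positive program $\Pi'$ such that $H$ has a perfect matching iff $\exists\bar k\,(\rel{Acc}\bar k\wedge\rel{Ge}\bar k\wedge\neg\rel{Gt}\bar k)$. For empty $H$ both sides are false.

On an arbitrary structure $\cA$, use the rules
\[
\begin{array}{rclcrcl}
\rel{Same}\mathbf{cc}&\leftarrow&&\quad&\rel{Same}x'y'&\leftarrow&\rel{Same}xy,\ Sxx',\ Syy'\\
\rel{Next}xz&\leftarrow&\rel{Same}xy,\ Syz&&H'xy&\leftarrow&\rel{Same}xu,\ \rel{Same}yv,\ Euv\\
\rel{Less}xy&\leftarrow&\rel{Next}xy&&\rel{Less}xz&\leftarrow&\rel{Less}xy,\ Syz\\
Ux&\leftarrow&\rel{Same}x\mathbf d&&Ux&\leftarrow&\rel{Less}x\mathbf d.
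\end{array}
\]
Then $\cA$ is degenerate iff $\exists x\,\rel{Less}xx$. In $\Pi'$, replace $=,<,succ,H,\mathbf{min},\mathbf{max}$ by $\mathit{Same},\mathit{Less},\mathit{Next},H',\mathbf c,\mathbf d$. Add to each of its rules the premise $U\mathbf d$, and the premise $Ux$ for every variable $x$ of the rule. Also add rules that close each of its intensional relations under $\mathit{Same}$ in every argument.

If $\cA$ is layered, induction on derivations shows that each of these relations is the full preimage of its counterpart for $H_{\cA}$ under the map that sends $V_i$ to $i$ $(0\leq i\leq n)$. If $\mathbf d$ lies in no $V_i$, they are all empty. So $K$ is defined by the two further rules
\[
Q\leftarrow\rel{Less}xx,\qquad Q\leftarrow\rel{Acc}\bar k,\ \rel{Ge}\bar k,\ \neg\rel{Gt}\bar k.
\]
Each of the four relations in these bodies is defined by the negation of a SO-HORN formula. Replacing $Q$ by $\bot$ gives a SO-HORN$_2$ definition of the complement of $K$.\qed
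\end{proof}

\section{Homomorphism preservation for Extended Horn logic}

Universal second-order quantifiers can always be removed from SO-HORN formulas \cite{gr,fz}. For SO-EHORN this is impossible unless P $=$ NP.

\begin{example}\label{ex:paths}
The SO-EHORN sentence
\[
\forall P\exists R_1\exists R_2\forall x\forall y\left(\begin{array}{cl}
&(P\mathbf c_1\rightarrow R_1\mathbf c_1)\wedge(R_1x\wedge Exy\wedge Py\rightarrow R_1y)\\
\wedge&(\neg P\mathbf c_2\rightarrow R_2\mathbf c_2)\wedge(R_2x\wedge Exy\wedge\neg Py\rightarrow R_2y)\\
\wedge&(R_1\mathbf d_1\wedge R_2\mathbf d_2\rightarrow\bot)
\end{array}\right)
\]
says that there are no vertex-disjoint directed paths from $\mathbf c_1$ to $\mathbf d_1$ and from $\mathbf c_2$ to $\mathbf d_2$. This problem is co-NP complete \cite{fhw}, and it is closed under inverse injective homomorphisms.
\end{example}

Closure under all inverse homomorphisms allows us to duplicate elements, and we use this to remove the universal quantifiers. Let $\cA^{(N)}$ have domain $A\times\{1,\dots,N\}$, let $h$ be the projection onto $A$, and let $E\bar b$ hold iff $Eh(\bar b)$ holds in $\cA$. Then $\cA^{(N)}$ is homomorphically equivalent to $\cA$. The \emph{equality type} of a tuple records which of its entries are equal.

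\begin{lemma}\label{lem:blow}
For every first-order formula $\gamma(\bar x)$ and equality type $\varepsilon$ of $\bar x$ there is a first-order formula $\gamma_\varepsilon(\bar x)$ with the following property. If $N$ is at least the length of $\bar x$ plus the quantifier rank of $\gamma$, and $\bar b$ in $\cA^{(N)}$ has equality type $\varepsilon$, then $\cA^{(N)}\models\gamma(\bar b)$ iff $\cA\models\gamma_\varepsilon(h(\bar b))$.
\end{lemma}
\begin{proof}
Keep relational atoms and connectives, and replace equalities by their truth values under $\varepsilon$. Put
\[
(\exists y\,\psi)_\varepsilon=\bigvee_j\psi_{\varepsilon_j}(\bar x,x_j)\vee\exists y\,\psi_{\varepsilon'}(\bar x,y),
\]
where $\varepsilon_j$ extends $\varepsilon$ by $y=x_j$, and $\varepsilon'$ extends it by making $y$ different from every $x_j$. This is correct because each set $h^{-1}(a)$ has an element outside $\bar b$.\qed
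\end{proof}

We need the theorem of Ne\v set\v ril and R\"odl \cite{nr} and of Abramson and Harrington \cite{ah}. It concerns the finite structures, over a finite relational vocabulary containing $<$, in which $<$ is a linear order. It states that for all such $\cB,\cM$ and every number of colours there is such a structure $\cM'$ with the following property: however the substructures of $\cM'$ isomorphic to $\cB$ are coloured, there is a substructure isomorphic to $\cM$ within which they all have the same colour. The next lemma is a standard consequence, of the kind used to obtain canonical functions in \cite{bpt}.

Let $\nu$ be such a vocabulary. An \emph{$A$-labelled $\nu$-structure} is a linearly ordered $\nu$-structure $\cM$ with a map $h:M\to A$. The \emph{pattern} of a tuple in $\cM$ records which $\nu$-atoms and equalities it satisfies. A $k$-ary \emph{recipe} is a family of relations $X^p\subseteq A^k$, one for each pattern $p$ of $k$-tuples. On every $A$-labelled $\nu$-structure it defines the relation
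\[
\{\bar b\mid h(\bar b)\in X^p,\text{ where $p$ is the pattern of }\bar b\}.
\]
For fixed $A,\nu,k$ there are finitely many recipes.

\begin{lemma}\label{lem:ramsey}
For every $A$-labelled $\nu$-structure $\cM$ and every $k$ there is an $A$-labelled $\nu$-structure $\cM'$ such that every $k$-ary relation on $M'$ is defined by a recipe on some substructure isomorphic to $\cM$.
\end{lemma}
\begin{proof}
Code the labels by unary predicates. Apply the theorem successively to each substructure $\cB$ of $\cM$ with at most $k$ elements, with the $k$-ary relations on $B$ as colours. Elements that do not have exactly one label can be deleted at each step. A relation $X$ on the final structure colours each copy of $\cB$ by the restriction of $X$, transported along the unique isomorphism to $\cB$. We obtain a copy of $\cM$ on which all these colourings are constant. There, membership in $X$ depends only on the pattern and the labels of a tuple.\qed
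\end{proof}

\begin{proposition}\label{prop:univ}
Let $\Phi$ be a SO-UNIV$^{*}$ sentence that does not distinguish homomorphically equivalent structures. Then $\Phi$ is equivalent to an SNP$^{*}$ sentence $\Phi^\exists$. If $\Phi$ is in SO-EHORN$^{*}$, then $\Phi^\exists$ is in SO-HORN$^{*}$.
\end{proposition}
\begin{proof}
Let $\Phi$ be as in \eqref{eq:form}, with $\bar x$ non-empty. For $1\leq i\leq m+1$, let $\nu_i$ consist of a new symbol $<$ and the universally quantified $X_j$ with $j<i$. The sentence $\Phi^\exists$ existentially quantifies a recipe $(X_i^p)_p$ over $\nu_i$ for each existential $X_i$. For every clause $C$ of $\Phi$, with condition $\gamma$, and every $\nu_{m+1}$-pattern $p$ of $\bar x$ that falsifies all universal literals of $C$, it has the clause
\begin{equation}\label{eq:pattern}
\eta_p(\bar x)\wedge\gamma_{\varepsilon(p)}(\bar x)\rightarrow\bigvee\{\pm X_i^{p|_i\bar y}\,\bar y\mid\pm X_i\bar y\text{ is an existential literal of }C\}.
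\end{equation}
Here $\varepsilon(p)$ is the equality type given by $p$, the formula $\eta_p$ is the conjunction of the equalities true in $p$, and $p|_i\bar y$ is the $\nu_i$-pattern of $\bar y$ determined by $p$. Signs are preserved, which proves the last assertion of the proposition.

Fix $\cA$. On an $A$-labelled structure, we declare a condition $\gamma$ true at a tuple $\bar b$ of equality type $\varepsilon$ iff $\cA\models\gamma_\varepsilon(h(\bar b))$. By Lemma \ref{lem:blow}, this is its usual meaning on $\cA^{(N)}$, with any linear order, when $N$ is large. Let $\Phi_i$ be $\Phi$ without its first $i-1$ quantifiers. Once recipes for the existential $X_j$ with $j<i$ are fixed, $\Phi_i$ has a truth value in each $A$-labelled $\nu_i$-structure. Both the conditions and the recipes are quantifier-free in terms of patterns and labels. So $\Phi_i$ has a universal first-order part, and its truth passes to substructures by \cite[Lemma 2]{fz}.

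A pattern $p$ occurs together with labels $\bar a$ in some labelled structure iff $\cA\models\eta_p(\bar a)$. A tuple with this pattern and these labels violates $C$ iff $p$ falsifies the universal literals of $C$ and $\bar a$ violates \eqref{eq:pattern}. Hence:
\begin{description}
\item[$(*)$] A system of recipes satisfies the clauses of $\Phi^\exists$ in $\cA$ iff it makes $\Phi_{m+1}$ true in all $A$-labelled $\nu_{m+1}$-structures.
\end{description}

Suppose $\cA\models\Phi^\exists$. Take $N$ large, order $\cA^{(N)}$ linearly, and choose each existential $X_i$ by its recipe. This choice depends only on relations quantified before $X_i$. By $(*)$ we get $\cA^{(N)}\models\Phi$, and so $\cA\models\Phi$.

Conversely, suppose $\cA\models\Phi$. We show by induction on $i$ that recipes for the existential $X_j$ with $j<i$ can be chosen so that $\Phi_i$ holds in all $A$-labelled $\nu_i$-structures.
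\begin{itemize}
\item Every $A$-labelled linear order embeds into a suitably ordered $\cA^{(N)}$ with $N$ large, and $\cA^{(N)}\models\Phi$. This gives the case $i=1$.
\item If $Q_i=\forall$, the claim for $i+1$ is a restatement of the claim for $i$.
\item Let $Q_i=\exists$, so that $\nu_{i+1}=\nu_i$. Suppose that every recipe for $X_i$ makes $\Phi_{i+1}$ false in some labelled structure. Let $\cM$ be the disjoint union of these finitely many structures, ordered one after another. Then every recipe makes $\Phi_{i+1}$ false in $\cM$. Take $\cM'$ from Lemma \ref{lem:ramsey}. By the induction hypothesis, some relation $X_i$ makes $\Phi_{i+1}$ true in $\cM'$. Its restriction to some copy of $\cM$ is defined by a recipe and still makes $\Phi_{i+1}$ true, a contradiction.
\end{itemize}
The case $i=m+1$ and $(*)$ give $\cA\models\Phi^\exists$.\qed
\end{proof}

Without the Horn condition there are no derivations to unravel. The next proposition takes the place of Proposition \ref{prop:horn}.

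\begin{proposition}\label{prop:snp}
Every SNP$^{*}$ sentence $\Phi$ that is closed under inverse homomorphisms is equivalent to a monotone SNP sentence.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:level} we may assume that the conditions have level $0$. Let $t$ bound the total number of variables of each pp-formula in them. Form $\Phi^G$ with the short translations of these pp-formulas, so that its conditions are quantifier-free. Closedness of $(\cA,D)$ is expressed by
\[
\chi=\bigwedge_J\forall\bar x\,(\delta_J^{0\cdots0}(\bar x)\rightarrow D_J\bar x).
\]
This is a universal sentence, since $\delta_J^{0\cdots0}$ is a disjunction of pp-formulas. Therefore $\Psi=\exists D\,(\chi\wedge\Phi^G)$ can be written as an SNP sentence. By \eqref{eq:so} and Lemma \ref{lem:witness}, it says that $G(\cA,D)\models\Phi$ for some closed expansion of $\cA$. This implies $\cA\models\Phi$, because $\cA\to G(\cA,D)$. It also follows from $\cA\models\Phi$, because $G(\cA)\to\cA$. So $\Psi$ is equivalent to $\Phi$.

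The remaining step is known \cite{fv03}. Existentially quantify a new symbol $E'$ for each $E\in\sigma$, and a binary symbol $\approx$. Replace $E$ and $=$ in $\Psi$ by $E'$ and $\approx$. Add the clauses $E\bar x\rightarrow E'\bar x$, and clauses saying that $\approx$ is a congruence for all quantified relations. The result is monotone and says that $\cA$ has a homomorphism onto a model of $\Psi$. This is equivalent to $\cA\models\Phi$.\qed
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a SO-UNIV$^{*}$ formula that is closed under inverse homomorphisms on all finite structures. Then, on all finite structures,
\begin{description}
\item[(i)] $\Phi$ is equivalent to a monotone SNP formula;
\item[(ii)] if $\Phi$ is in SO-EHORN$^{*}$, it is equivalent to a monotone SO-HORN formula, that is, to the negation of a positive DATALOG formula.
\end{description}
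In both cases the equivalent formula can be computed from $\Phi$.
\end{theorem}
\begin{proof}
Apply Remark \ref{rem:const} and Proposition \ref{prop:univ}. Then use Proposition \ref{prop:snp} for (i), and Propositions \ref{prop:level} and \ref{prop:horn} for (ii). All the constructions are effective. In particular the types can be listed, because a set of pp-formulas with at most $r$ quantified variables is a type iff it is the type of the distinguished tuple in its canonical structure.\qed
\end{proof}

\begin{corollary}\label{cor:class}
On all finite structures, the statement ``every formula closed under inverse homomorphisms is equivalent to a monotone SO-HORN formula'' is true for SO-HORN, SO-HORN$^{*}$, SO-EHORN and SO-EHORN$^{*}$. It is false for SO-HORN$_s$ $(s\geq2)$, SO-HORN$^{r}$ and SO-EHORN$^{r}$. In particular, SO-HORN$_2\not\subseteq$ SO-EHORN$^{*}$.
\end{corollary}
\begin{proof}
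The logics in the first list are contained in SO-EHORN$^{*}$. Those in the second contain SO-HORN$_2$ by \cite{fz}, so Proposition \ref{prop:counter} applies.\qed
\end{proof}

For a finite or infinite structure $\cB$, let CSP$(\cB)$ be the class of finite structures that map to $\cB$. This class is closed under inverse homomorphisms.

\begin{corollary}
CSP$(\cB)$ is definable in SO-UNIV$^{*}$ iff it is definable in monotone SNP, and it is then in NP. It is definable in SO-EHORN$^{*}$ iff its complement is definable in positive DATALOG, and it is then in PTIME.
\end{corollary}

For instance, positive DATALOG cannot define the unsolvable systems of linear equations, with three variables each, over the two-element field \cite{fv98}. So SO-EHORN$^{*}$ cannot define the solvable ones, although it defines the co-NP complete problem of Example \ref{ex:paths}.

\section{Conclusion}

On all finite structures, the formulas of SO-HORN$^{*}$, SO-EHORN and SO-EHORN$^{*}$ that are closed under inverse homomorphisms define exactly the complements of positive DATALOG queries. Without the Horn condition they define exactly the monotone SNP queries. The first statement fails as soon as one recursively defined atom may be negated.

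We leave open an intermediate case: DATALOG$^{r}$ programs in which a premise $\forall\bar y\,R\bar y\bar z$ is allowed only when $R$ belongs to a lower stratum. These programs can express every DATALOG$^{*}$ query and never negate a recursively defined relation, and neither Theorem \ref{thm:datalog} nor Proposition \ref{prop:counter} covers them.

\end{document}
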